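\documentclass{article}

\usepackage[papersize={8.5in,11in},margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}

\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cD}{\mathcal{D}}

\begin{document}

\title{A Short Proof of the Space Lower Bound for Obstruction-Free Consensus from Buffers with Multiple Assignment}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An $\ell$-buffer is a memory location that retains the last $\ell$ values written to it.
Ellen, Gelashvili, Shavit, and Zhu proved that deterministic obstruction-free binary consensus among $n \geq 2$ processes requires $\lceil (n-1)/2\ell \rceil$ such locations, even if a process can write to any set of them in one atomic step.
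Their proof rests on a combinatorial analysis of the ways to pack processes into locations.

We give a short, self-contained proof that uses no packings and yields the slightly larger bound $\lceil n/2\ell \rceil$.
If there are $m$ locations, one fixed group of $\ell m+1$ processes can keep both decisions possible while another $\ell m$ processes prepare to overwrite the entire memory.
Hence $n \leq 2\ell m$.
\end{abstract}

\section{Introduction}

In Herlihy's Consensus Hierarchy~\cite{Her91}, atomic multiple assignment is a powerful instruction: the more registers it can write at once, the more processes can use it to solve wait-free consensus.
Ellen, Gelashvili, Shavit, and Zhu~\cite{EGSZ16} proposed a different measure of an instruction set, the number of memory locations it needs for obstruction-free consensus.
By this measure, multiple assignment is worth little.
They showed that, for $n$ processes, $\lceil n/\ell \rceil$ $\ell$-buffers suffice without multiple assignment, and that $\lceil (n-1)/\ell \rceil$ are necessary.
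Their main technical result is that $\lceil (n-1)/2\ell \rceil$ remain necessary when multiple assignment is allowed~\cite[Theorem~7.5]{EGSZ16}.

Bounds of this kind descend from the covering argument of Burns and Lynch~\cite{BL93}, in which the steps of one process are hidden by a block of writes that other processes are poised to perform.
Zhu~\cite{Zhu16} combined that argument with the valency argument of Fischer, Lynch, and Paterson~\cite{FLP85} to show that consensus needs $n-1$ registers.
This was later raised to $n$ by a reduction from a wait-free impossibility result for registers~\cite{EGZ18}, which does not treat multiple assignment.

To see what multiple assignment changes, recall that two ordinary writes to registers either commute or one overwrites the other.
This is what lets Zhu's adversary perform a block write while keeping both decisions possible.
But if one process atomically writes to registers $X$ and $Y$, and another to $Y$ and $Z$, then a reader can tell that both steps occurred and which came last.

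The remedy in~\cite{EGSZ16} is to find two blocks that overwrite the same locations and write nowhere else, so that the second masks the order of events around the first.
Finding these blocks is the hard part.
The authors consider all packings of the covering processes into locations, at most $2\ell$ to a location, and use Eulerian paths in a multigraph to prove an exchange property of packings.
They deduce that the processes in locations filled by every packing write only to such locations.
This structure is then carried through an induction in which the bivalent processes and the covering processes keep changing roles.
To our knowledge, this has been the only proof of the theorem.

\subsection{Our Results}

We prove that deterministic obstruction-free binary consensus among $n \geq 2$ processes needs $\lceil n/2\ell \rceil$ $\ell$-buffers, even with multiple assignment.
This exceeds the bound proved in~\cite{EGSZ16} by one when $2\ell$ divides $n-1$, and equals it otherwise.
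(The larger value is mentioned at the start of Section~7 of that paper, but the theorem there has $n-1$.)

Section~\ref{sec:buffers} contains two observations about block writes to $m$ buffers.
In Section~\ref{sec:multiple}, we show that a bivalent set of $\ell m+1$ processes can arrange to be bivalent after \emph{any} given block write by other processes.
This is the new step.
Since it asks nothing of the block, there is no need for packings, their exchange property, or fully packed locations.
Since the bivalent set never changes, there is also no need to extract bivalent pairs from larger sets, as in~\cite[Lemma~6.6]{EGSZ16}.
What remains is the induction of Burns and Lynch, applied to $\ell m$ other processes.
In Section~\ref{sec:single}, we recover the $\lceil (n-1)/\ell \rceil$ bound for systems without multiple assignment from the same proof.

Several ingredients are borrowed.
Valency relative to a set of processes, and its use within the Burns--Lynch induction, follow Zhu~\cite{Zhu16}.
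Masking the order of multiple assignments by later ones appears in~\cite{Her91,EGSZ16}.
Ovens~\cite{Ove23} keeps a fixed pair of processes bivalent while others cover swap objects.
The way we use the $\ell m+1$ processes, stopping one after another just before it writes somewhere new, resembles Gelashvili's construction of reserving executions for anonymous consensus~\cite{Gel15}.
No result from these papers is assumed in our proofs.

\section{Model}
\label{sec:model}

We use the model of~\cite{EGSZ16}.
There are $n \geq 2$ asynchronous, deterministic processes.
Each memory location is an \emph{$\ell$-buffer}, where $\ell \geq 1$: it contains the sequence of the last $\ell$ values written to it, padded with $\bot$ if there have been fewer.
A step is a \emph{read}, which returns the contents of a location, or a \emph{write}, which atomically writes one value to each location in some set and returns nothing.
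Thus, every write may be a multiple assignment.
The state of an undecided process determines its next step, which it is \emph{poised} to perform.
A process that has decided takes no more steps.

In \emph{binary consensus}, every process has an input in $\{0,1\}$.
No two processes may decide differently (\emph{agreement}), and each decision must be some process's input (\emph{validity}).
An algorithm is \emph{obstruction-free} if, from every reachable configuration, every process decides when it runs solo for long enough.
Fix such an algorithm and let $m$ be its number of locations, which we may assume is finite.
By validity, a process running solo from an initial configuration decides its own input.
In particular, agreement requires $m \geq 1$.

A \emph{configuration} gives the states of all processes and the contents of all locations.
We consider only reachable configurations.
We describe an execution by the sequence of processes that take its steps, and write $C\alpha$ for the configuration reached by execution $\alpha$ from $C$.
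For example, $Cq$ results from one step by process $q$.
We write $C \approx_z C'$ if $C$ and $C'$ are identical except possibly for the state of process $z$.
In this case, every execution $\alpha$ from $C$ that does not involve $z$ is also an execution from $C'$, and $C\alpha \approx_z C'\alpha$.

An execution is \emph{$\cQ$-only} if all its steps are by processes in the set $\cQ$.
We say that $\cQ$ \emph{can decide} $x$ from $C$ if some process in $\cQ$ has decided $x$ at the end of some $\cQ$-only execution from $C$, possibly the empty one.
By obstruction-freedom, a nonempty set can always decide some value.
If $\cQ$ can decide both values from $C$, it is \emph{bivalent} from $C$.
Then, by agreement, no process at all has decided in $C$.

\section{Buffers}
\label{sec:buffers}

A \emph{block write} is an execution consisting of writes by distinct processes.
It is a block write \emph{by} $\cR$ if $\cR$ is exactly the set of these processes.
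While they take no steps, it remains available and writes the same values to the same locations.

A block write \emph{erases} a location if it writes there at least $\ell$ times.
The contents of that location afterwards do not depend on its contents before.
A block write is \emph{lean} if each of its steps writes to some location that is not erased by the steps preceding it.
So a lean block write $\beta$ extends to a lean block write $\beta z$ whenever a further process $z$ is poised to write to a location that $\beta$ does not erase.
It does not matter where else $z$ writes.

\begin{observation}
\label{obs:count}
A lean block write has at most $\ell m$ steps.
If it has exactly $\ell m$, it erases every location.
\end{observation}
\begin{proof}
Charge each step to a location that it writes and that the preceding steps do not erase.
Only the first $\ell$ steps that write to a location can be charged to it.
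If there are $\ell m$ steps, every location is therefore charged $\ell$ times.
\end{proof}

The second observation is the usual way of hiding a process.

\begin{observation}
\label{obs:hide}
For every configuration $C$, process $z$, and set of locations $L$, there is a solo execution $\zeta$ by $z$ from $C$, possibly empty, such that
\begin{itemize}
\item[(a)] in $C\zeta$, process $z$ has decided or is poised to write to a location outside $L$, and
\item[(b)] $C\zeta\beta \approx_z C\beta$ for every block write $\beta$ from $C$ that erases all of $L$ and does not involve $z$.
\end{itemize}
\end{observation}
\begin{proof}
Run $z$ until (a) first holds, which happens by obstruction-freedom.
Then $z$ has written only to locations in $L$, and $\beta$ erases these.
The processes in $\beta$ notice nothing, because writes return nothing.
\end{proof}

\section{Multiple Assignment}
\label{sec:multiple}

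Throughout this section, $\cQ$ denotes a fixed set of $\ell m+1 \geq 2$ processes.
We first show that $\cQ$ can survive any block write $\beta$ by other processes.
Otherwise, the decision would at some point hinge on whether one write by $\cQ$ comes before or after $\beta$.
The other members of $\cQ$ could then line up behind these writes, one at a time, without affecting either outcome.
This would produce a lean block write that is too long.

\begin{lemma}
\label{lem:valency}
Suppose $\cQ$ is bivalent from $C$, and $\beta$ is a block write from $C$ that involves no process in $\cQ$.
Then $\cQ$ is bivalent from $C\xi\beta$ for some $\cQ$-only execution $\xi$ from $C$.
\end{lemma}
\begin{proof}
Suppose not.
Let $\cD$ be the set of configurations reachable from $C$ by $\cQ$-only executions.
For each $D \in \cD$, there is exactly one value, $v(D)$, that $\cQ$ can decide from $D\beta$.
If a process in $\cQ$ has already decided in $D$, then $v(D)$ is its decision.
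Since $\cQ$ is bivalent from $C$, it follows that $v$ takes both values.
So there are $D \in \cD$ and $q \in \cQ$ such that
\begin{equation}
\label{eq:flip}
v(D) \neq v(Dq).
\end{equation}
This step by $q$ is a write: otherwise $Dq\beta \approx_q D\beta$, and another process in $\cQ$, running solo, would decide the same value from both.

Among all choices of $D \in \cD$ and a $\cQ$-only lean block write $q\gamma$ from $D$ whose first step satisfies~\eqref{eq:flip}, take one with $\gamma$ as long as possible.
There is a choice with $\gamma$ empty, and $q\gamma$ always has at most $\ell m$ steps by Observation~\ref{obs:count}.
So a longest one exists, and some $z \in \cQ$ is not involved in it.

Let $L$ be the set of locations erased by $q\gamma$, and let $\zeta$ be given by Observation~\ref{obs:hide} for $D$, $z$, and $L$.
Both $\beta q\gamma$ and $q\beta\gamma$ are block writes from $D$ that erase all of $L$ and do not involve $z$.
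Hence
\[
D\zeta\,\beta q\gamma \approx_z D\,\beta q\gamma
\qquad\text{and}\qquad
D\zeta\,q\beta\gamma \approx_z D\,q\beta\gamma .
\]
In all four configurations, only processes in $\cQ$ have taken steps since $\beta$.
Running $q$ solo from them thus shows that $v(D\zeta) = v(D)$ and $v(D\zeta q) = v(Dq)$.
So $v(D\zeta) \neq v(D\zeta q)$.
In particular, $z$ has not decided in $D\zeta$, since both values would then equal its decision.
Therefore $z$ is poised to write to a location outside $L$, and $q\gamma z$ is a lean block write from $D\zeta$.
This contradicts the maximality of $\gamma$.
\end{proof}

Processes outside $\cQ$ can now be made to perform block writes as often as we like, and they never get to decide.
This is all that the covering argument of Burns and Lynch needs.

\begin{lemma}
\label{lem:cover}
Let $\cR$ be a set of processes disjoint from $\cQ$.
If $\cQ$ is bivalent from $C$, then some $(\cQ \cup \cR)$-only execution leads from $C$ to a configuration from which $\cQ$ is bivalent and there is a lean block write by $\cR$.
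\end{lemma}
\begin{proof}
We use induction on $|\cR|$.
If $\cR$ is empty, so are the required execution and block write.
Otherwise, pick $z \in \cR$ and let $\cR' = \cR - \{z\}$.

Starting with $C_1 = C$, define configurations $C_1, C_2, \ldots$ from which $\cQ$ is bivalent, as follows.
By the induction hypothesis, a $(\cQ \cup \cR')$-only execution leads from $C_i$ to a configuration $D_i$ from which $\cQ$ is bivalent and there is a lean block write $\beta_i$ by $\cR'$.
By Lemma~\ref{lem:valency}, there is a $\cQ$-only execution $\xi_i$ such that $\cQ$ is bivalent from $C_{i+1} = D_i\xi_i\beta_i$.

There are only $2^m$ sets of locations, so, for some $i<j$, the block writes $\beta_i$ and $\beta_j$ erase the same set $L$.
Let $\sigma$ be the part of our execution that leads from $C_{i+1}$ to $D_j$.
It does not involve $z$.
Let $\zeta$ be given by Observation~\ref{obs:hide} for $D_i\xi_i$, $z$, and $L$, and let $D = D_i\xi_i\zeta\beta_i\sigma$.
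Then $D$ is reached from $C$ by a $(\cQ \cup \cR)$-only execution, and
\[
D \approx_z D_i\xi_i\beta_i\sigma = D_j .
\]
So $\cQ$ is bivalent from $D$, and $\beta_j$ is a lean block write from $D$.
By bivalence, $z$ has not decided, so it is poised to write to a location outside $L$.
Thus $\beta_j z$ is a lean block write by $\cR$ from $D$.
\end{proof}

The lower bound follows by taking $\cR$ large enough to erase the whole memory.

\begin{theorem}
\label{thm:multiple}
Every deterministic obstruction-free binary consensus algorithm for $n \geq 2$ processes that uses only $\ell$-buffers, with atomic multiple assignment to arbitrary sets of them, uses at least $\lceil n/2\ell \rceil$ locations.
\end{theorem}
\begin{proof}
Suppose $n \geq 2\ell m+1$.
Choose disjoint sets $\cQ$ and $\cR$ of $\ell m+1$ and $\ell m$ processes, respectively.
The set $\cQ$ is bivalent from any initial configuration in which two of its members have different inputs.
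By Lemma~\ref{lem:cover}, there is a configuration $D$ from which $\cQ$ is bivalent and there is a lean block write $\beta$ by $\cR$.
By Observation~\ref{obs:count}, $\beta$ erases every location.

Let $\xi_0$ and $\xi_1$ be $\cQ$-only executions from $D$ in which $0$ and $1$ are decided, respectively.
The configurations $D\xi_0\beta$ and $D\xi_1\beta$ agree on the contents of all locations and on the states of all processes in $\cR$.
A process in $\cR$, running solo, decides the same value from both, and so violates agreement in one of them.
Hence $n \leq 2\ell m$.
\end{proof}

The proof also applies to buffers of different capacities.
Say that a block write erases a location if it writes there at least as many times as the capacity of that location, and replace $\ell m$ by the sum of the capacities.
The conclusion is that this sum is at least $n/2$.
Furthermore, the only property of reads we used is that they leave the memory unchanged.
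So the bound still holds if a process can read all locations in one atomic step.

\section{Single Assignment}
\label{sec:single}

When every write is to one location, two processes can do the work of $\cQ$.
This gives the other lower bound for buffers in~\cite[Theorem~6.8]{EGSZ16}.

\begin{theorem}
\label{thm:single}
Every deterministic obstruction-free binary consensus algorithm for $n \geq 2$ processes that uses only $\ell$-buffers, and in which each write is to a single location, uses at least $\lceil (n-1)/\ell \rceil$ locations.
\end{theorem}
\begin{proof}
We claim that Lemma~\ref{lem:valency} holds with $|\cQ| = 2$, provided $\beta$ erases every location to which it writes.
If it fails, the first paragraph of its proof gives $D$ and $q$ with $v(D) \neq v(Dq)$, where $q$ is poised to write to a single location $r$.
If $\beta$ does not write to $r$, then $Dq\beta = D\beta q$.
If it does, it erases $r$, so $Dq\beta \approx_q D\beta$.
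Either way, a solo execution by the other member of $\cQ$ shows that $v(D) = v(Dq)$, a contradiction.

It follows that Lemma~\ref{lem:cover} holds with $|\cQ| = 2$.
In its proof, let $\beta_i'$ consist of the steps of $\beta_i$ that write to locations erased by $\beta_i$.
Apply the claim to $\beta_i'$ to obtain $\xi_i$, and set $C_{i+1} = D_i\xi_i\beta_i'$.
Since $\beta_i'$ erases the same locations as $\beta_i$, we still have $D_i\xi_i\zeta\beta_i'\sigma \approx_z D_j$, and $\beta_j z$ is a lean block write from this configuration, as before.

The proof of Theorem~\ref{thm:multiple}, with $|\cQ| = 2$ and $|\cR| = \ell m$, now rules out $n \geq \ell m+2$.
\end{proof}

\section{Conclusions and Future Work}

Our proof divides the processes into those that cover the memory and those that keep the decision open.
The first job takes $\ell m$ processes, with or without multiple assignment.
The factor of two between Theorem~\ref{thm:multiple} and the $\lceil n/\ell \rceil$ upper bound of~\cite{EGSZ16} comes from the second job, for which we use $\ell m+1$ processes instead of two.

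We do not know whether multiple assignment can actually save a constant fraction of the locations.
One way to show that it cannot would be to let the same processes do both jobs.
The obstacle is that Lemma~\ref{lem:valency} may move any process in $\cQ$, whereas Lemma~\ref{lem:cover} needs $z$ to stay still between two block writes.

\begin{thebibliography}{EGSZ16}

\bibitem[BL93]{BL93}
James~E. Burns and Nancy~A. Lynch.
\newblock Bounds on shared memory for mutual exclusion.
\newblock {\em Information and Computation}, 107(2):171--184, 1993.

\bibitem[EGSZ16]{EGSZ16}
Faith Ellen, Rati Gelashvili, Nir Shavit, and Leqi Zhu.
\newblock A complexity-based hierarchy for multiprocessor synchronization.
\newblock arXiv:1607.06139.
\newblock Extended abstract in PODC '16, pages 289--298, 2016.
\newblock Journal version: A complexity-based classification for multiprocessor synchronization, {\em Distributed Computing}, 33:125--144, 2020.
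\newblock Section and statement numbers refer to the arXiv version.

\bibitem[EGZ18]{EGZ18}
Faith Ellen, Rati Gelashvili, and Leqi Zhu.
\newblock Revisionist simulations: A new approach to proving space lower bounds.
\newblock In {\em Proceedings of the 37th ACM Symposium on Principles of Distributed Computing}, PODC '18, 2018.
\newblock arXiv:1711.02455.

\bibitem[FLP85]{FLP85}
Michael~J. Fischer, Nancy~A. Lynch, and Michael~S. Paterson.
\newblock Impossibility of distributed consensus with one faulty process.
\newblock {\em Journal of the ACM}, 32(2):374--382, 1985.

\bibitem[Gel15]{Gel15}
Rati Gelashvili.
\newblock On the optimal space complexity of consensus for anonymous processes.
\newblock In {\em Proceedings of the 29th International Symposium on Distributed Computing}, DISC '15, pages 452--466, 2015.
\newblock arXiv:1506.06817.

\bibitem[Her91]{Her91}
Maurice Herlihy.
\newblock Wait-free synchronization.
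\newblock {\em ACM Transactions on Programming Languages and Systems}, 13(1):124--149, 1991.

\bibitem[Ove23]{Ove23}
Sean Ovens.
\newblock The space complexity of consensus from swap.
\newblock arXiv:2305.06507, 2023.

\bibitem[Zhu16]{Zhu16}
Leqi Zhu.
\newblock A tight space bound for consensus.
\newblock In {\em Proceedings of the 48th ACM Symposium on Theory of Computing}, STOC '16, pages 345--350, 2016.

\end{thebibliography}

\end{document}
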